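# Consistent variable selection under symmetric errors without moments, in designs that survive random deletion of rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper connects robust inference in the linear model $Y=X\beta+\varepsilon$ with random deletion of observations. The design is deterministic, and the errors are independent and symmetric, with no moment assumption. We call a sequence of designs stable if deleting a small fixed fraction of the rows at random leaves, with probability tending to one, a fixed fraction of $X^{\mathrm T}X$. We fit the full model once, by a randomly perturbed Huber criterion tuned with an upper bound on a high quantile of the errors. On every stable design, outside one event of vanishing probability, the estimation error is sub-Gaussian with a multiple of $(X^{\mathrm T}X)^{-1}$ as covariance factor. The Bonferroni and false discovery rate (FDR) procedures then select the true model consistently, under a signal condition of the same order as for normal errors. Conversely, stability is necessary if, for most placements of the outliers, every contrast is to be testable at the least squares rate. Stability can be checked by simulation, and it allows the number of predictors to be proportional to the sample size.

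*Keywords:* Bonferroni correction; False discovery rate; Huber regression; Selector process; Consistent variable selection

## 1. Introduction

Multiple testing is an inexpensive way of selecting a regression model. One fits the full model, attaches a $p$-value to each coefficient, and applies the Bonferroni correction or the FDR procedure of Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001). No search among submodels is needed. The $p$-values must, however, be reliable far into the tails. For non-normal errors, whether this can be arranged depends on the design.

In this paper we identify the relevant property of the design for symmetric errors. The model is

$$
Y=X\beta+\varepsilon,\qquad I_0=\{j:\beta_j\ne0\},\qquad p_0=|I_0|, \tag{1.1}
$$

where $X$ is a deterministic $n\times p$ matrix of rank $p$ with rows $x_i^{\mathrm T}$. All quantities may depend on $n$. We assume that

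$$
\varepsilon_1,\dots,\varepsilon_n\ \text{ are independent and symmetric about zero.} \tag{1.2}
$$

They need not have moments, densities or a common distribution. We write $M=(m_{jk})=(X^{\mathrm T}X)^{-1}$, $H=(h_{ik})=XMX^{\mathrm T}$ and $r=\max_i h_{ii}$.

Zheng and Loh (1995) used the $t$-statistics of the full model to order the predictors. Bunea et al. (2006) studied the consistency of the Bonferroni and FDR selectors for identically distributed, centered, possibly skewed errors with more than four moments. Their assumptions include $p^2r\to0$, which forces $p=o(n^{1/3})$ because $r\ge p/n$. They observe that this assumption is unnecessary for normal errors. The same condition appears in the theory of robust regression of Huber (1973). It was relaxed by Yohai and Maronna (1979), Portnoy (1985) and Mammen (1989), always with $p/n\to0$.

For $p$ proportional to $n$, robust estimators are well understood when the design is random; see El Karoui et al. (2013), Donoho and Montanari (2016) and Zhou et al. (2026). Lei et al. (2018) prove asymptotic normality of single coefficients for certain fixed designs. They require a strongly convex loss and errors that are Lipschitz functions of normal variables, which excludes heavy tails.

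The closest results under (1.2) are those of d'Orsi et al. (2021). They bound the prediction error of Huber's estimator when the column space is *well spread*, that is, contains no nearly sparse vector. They tolerate far more outliers than we do, but a Euclidean bound loses a factor $\sqrt p$ when applied to one coefficient. Chen and d'Orsi (2022) construct poorly spread designs on which estimation is impossible, and show that spreadness is NP-hard to certify. They leave open what is possible on other poorly spread designs.

Our condition is of a different kind. Let $D_\theta$ contain each $i\in\{1,\dots,n\}$ independently with probability $\theta\in(0,1)$. For $\kappa\ge1$, put

$$
\delta(\theta,\kappa)=\mathbb P\Big\{\sum_{i\notin D_\theta}x_ix_i^{\mathrm T}-\kappa^{-1}X^{\mathrm T}X\ \text{ is not positive semidefinite}\Big\}. \tag{1.3}
$$

A sequence of designs is *stable* if $\delta(\theta,\kappa)\to0$ for some fixed $\theta$ and $\kappa$. This is what a statistician would need in order to retain least squares accuracy for every contrast, if told which observations are gross errors.

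We show that this condition suffices without that information, at a smaller but fixed rate of gross errors. One convex program gives sub-Gaussian tails for all contrasts, outside an event of probability at most $4\delta(\theta,\kappa)$. No logarithm of $n$ or $p$ is lost, and nothing else is assumed about the design. An analogous passage from random erasures to random errors is known for binary linear codes (Hązła et al., 2021).

The proof draws on two earlier ideas. The first is Pham's (2024) sharp form of the theorem of Park and Pham (2024) on selector processes. We use it to turn (1.3) into a convex set on which Huber's criterion is strongly convex. The second comes from objective perturbation in differential privacy (Chaudhuri et al., 2011): changing one observation amounts to a bounded shift of a linear perturbation. We use it to obtain a logarithmic Sobolev inequality for the fit, although the errors themselves need not satisfy one.

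Section 2 describes the procedures and contains the main results. Section 3 gives classes of stable designs. The auxiliary lemmas are proved in the Appendix.

## 2. Consistent selection via robust *p*-values

Let $\mathcal V$ be the column space of $X$. Write $\|\cdot\|$ for the Euclidean or operator norm, and $v_S$ for the restriction of a vector $v$ to $S$. Then

$$
\delta=\delta(\theta,\kappa)=\mathbb P\{\|v_{D_\theta^c}\|^2<\kappa^{-1}\|v\|^2\ \text{ for some }v\in\mathcal V\}.
$$

Fix $\theta$ and $\kappa$, and let $C_0\ge1$ be the universal constant in Pham's theorem, quoted in the Appendix. Set

$$
\eta=\frac{\theta}{C_0\lceil\log_2(2\kappa)\rceil},\qquad \nu=800\kappa^3,\qquad\text{and fix any }\ L\ge8\nu\sqrt{\log(2/\eta)}. \tag{2.1}
$$

The user supplies a level $q\in(0,1/2]$ and a scale $\sigma>0$ satisfying the following condition.

$(C_\sigma)$ For every $i$, $\ \mathbb P\{|\varepsilon_i|>\sigma\}\le\exp(-20L^2)$.

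Huber's function is $\rho_K(x)=x^2/2$ for $|x|\le K$ and $\rho_K(x)=K|x|-K^2/2$ otherwise. Put $c_p=\sum_{j=1}^pj^{-1}$. The procedures are as follows.

- Draw $Z\sim \mathrm N(0,I_n)$ independently of the data, and compute
$$
\widehat\beta=\arg\min_{b\in\mathbb R^p}\Big\{\sum_{i=1}^n\rho_{L\sigma}(Y_i-x_i^{\mathrm T}b)-\sigma Z^{\mathrm T}Xb\Big\}. \tag{2.2}
$$
Set $\widehat\beta=0$ if there is no unique minimizer.
- Compute $t_j=\widehat\beta_j/(\nu\sigma\sqrt{m_{jj}})$ and $\pi_j=\min\{1,2\exp(-t_j^2/2)\}$.
- The Bonferroni selector is $\widehat I=\{j:\pi_j\le q/p\}$.
- The FDR selector $\widehat I$ consists of the indices of the $k$ smallest $p$-values, where $k=\max\{i:\pi_{(i)}\le iq/(pc_p)\}$. It is empty if no such $i$ exists.

**Remark 2.1.** If the errors have a common distribution that does not change with $n$, such as the Cauchy law, then $(C_\sigma)$ holds for every large enough constant $\sigma$. It also holds eventually for any sequence $\sigma\to\infty$, and that choice requires no knowledge of the distribution. For fixed $\kappa$ and the smallest admissible $L$, the bound in $(C_\sigma)$ is a constant multiple of a power of $\theta$. The numerical constants are far too large for practical calibration. Their significance is that they involve neither $n$ nor $p$.

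Our main result holds for every design and every sample size.

**Theorem 2.2.** *Assume* (1.2) *and* $(C_\sigma)$. *There is an event $A$ with $\mathbb P(A)\ge1-4\delta(\theta,\kappa)$ such that, for all $a,\beta\in\mathbb R^p$,*

$$
\mathbb E\big[1_A\exp\{a^{\mathrm T}(\widehat\beta-\beta)\}\big]\le\exp\big(\nu^2\sigma^2a^{\mathrm T}Ma/2\big). \tag{2.3}
$$

*The event is determined by $\varepsilon$, $Z$ and auxiliary independent randomness, and depends on neither $a$ nor $\beta$. Inequality* (2.3) *also holds conditionally on $|\varepsilon|=(|\varepsilon_1|,\dots,|\varepsilon_n|)$, with $\nu$ replaced by a constant depending only on $\kappa$ and $L$.*

**Proof.** By rescaling we may take $\sigma=1$. We may also assume $\delta\le1/4$, since otherwise $A=\emptyset$ will do. In terms of $v=X(b-\beta)$, problem (2.2) is to minimize

$$
F_{\varepsilon,Z}(v)=\sum_{i=1}^n\rho_L(\varepsilon_i-v_i)-\langle Z,v\rangle
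$$

over $\mathcal V$. Lemma A.1 provides a family $\mathcal C$ of non-empty sets of rows with $\sum_{S\in\mathcal C}\eta^{|S|}\le2\delta$. Define the closed, convex, symmetric set

$$
\mathcal B=\{v\in\mathcal V:\ \|v_S\|^2\le L^2|S|/16\ \text{ for all }S\in\mathcal C\}. \tag{2.4}
$$

We first minimize over $\mathcal B$, and then show that the constraints are rarely active.

Call a set $D$ of rows *light* if $|D\cap S|\le|S|/2$ for all $S\in\mathcal C$. Put $\gamma=\exp(-10L^2)$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $\gamma$, independent of $(\varepsilon,Z)$, and let

$$
D=\{i:|\varepsilon_i|>1\ \text{ or }\ \xi_i=1\}.
$$

The events $\{i\in D\}$ are independent, and their probabilities lie in $[\gamma,2\gamma]$. By (2.1), $\gamma\le(\eta/2)^{10}\le\eta^2/8$. Hence

$$
\mathbb P\{D\text{ is not light}\}\le\sum_{S\in\mathcal C}2^{|S|}(2\gamma)^{|S|/2}\le\sum_{S\in\mathcal C}\eta^{|S|}\le2\delta. \tag{2.5}
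$$

Condition on a light value of $D$. The errors remain independent and symmetric. They are bounded by one outside $D$, and $\mathbb P\{|\varepsilon_i|>1\mid D\}\le\gamma^2/\gamma=\gamma$ for $i\in D$. By Lemma A.2, $F_{\varepsilon,Z}$ has a unique minimizer $\tilde v$ over $\mathcal B$. By Lemma A.4,

$$
\mathbb E[\exp\langle u,\tilde v\rangle\mid D]\le\exp(\nu^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^n. \tag{2.6}
$$

Take $u=N/(\sqrt2\nu)$, where $N$ is an independent standard normal vector supported on $S$, and average over $N$. This gives $\mathbb E[\exp(\|\tilde v_S\|^2/(4\nu^2))\mid D]\le2^{|S|/2}$. Markov's inequality and (2.1) yield

$$
\mathbb P\{\|\tilde v_S\|^2\ge L^2|S|/16\mid D\}\le\big(\sqrt2\,e^{-L^2/(64\nu^2)}\big)^{|S|}\le\eta^{|S|}. \tag{2.7}
$$

Let $A$ be the event that $D$ is light and that $\tilde v$ satisfies all the inequalities in (2.4) strictly. By (2.5) and (2.7), $\mathbb P(A^c)\le4\delta$. On $A$, the point $\tilde v$ is a strict local minimizer of a convex function on $\mathcal V$, so it is the unique global minimizer. Thus $X(\widehat\beta-\beta)=\tilde v$ on $A$, and (2.3) follows from (2.6) with $u=XMa$.

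Finally, given both $|\varepsilon|$ and $D$, the errors are still independent, symmetric and bounded by one outside $D$. The first part of Lemma A.4 therefore gives the conditional statement. □

Let $R=|\widehat I|$ be the number of rejections, $V=|\widehat I\setminus I_0|$ the number of false rejections, and $Q=V/\max(R,1)$.

**Lemma 2.3.** *Assume* (1.2) *and* $(C_\sigma)$. *For every $\beta$, the Bonferroni selector satisfies $\mathbb P(\{V\ge1\}\cap A)\le q$, and the FDR selector satisfies $\mathbb E[Q1_A]\le q$. Their familywise error rate and false discovery rate, respectively, are therefore at most $q+4\delta$.*

**Proof.** By (2.3) and Chernoff's bound,

$$
\mathbb P\big(\{|\widehat\beta_j-\beta_j|\ge z\nu\sigma\sqrt{m_{jj}}\}\cap A\big)\le2e^{-z^2/2},\qquad z>0. \tag{2.8}
$$

Hence $\mathbb P(\{\pi_j\le x\}\cap A)\le x$ for $j\notin I_0$ and $0<x\le1$. A union bound proves the first claim.

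For the second claim we follow Benjamini and Yekutieli (2001). Put $w(x)=1/\lceil xpc_p/q\rceil$ for $0<x\le q/c_p$, and $w(x)=0$ for larger $x$. If $j\in\widehat I$, then $\pi_j\le Rq/(pc_p)$, so $1/R\le w(\pi_j)$. Since $w$ is non-increasing,

$$
\mathbb E[Q1_A]\le\sum_{j\notin I_0}\mathbb E[w(\pi_j)1_A]\le p\int_0^1w(x)\,\mathrm dx=q.\qquad\square
$$

For consistency we keep $\theta$, $\kappa$ and $L$ fixed, and assume the following as $n\to\infty$.

(A1) $\delta(\theta,\kappa)\to0$.

(A2) $\sigma^2\log(p/q)\max_{j\in I_0}(m_{jj}/\beta_j^2)\to0$, where an empty maximum is zero.

$(C_q)$ $q\to0$ for the Bonferroni selector, and $(p_0+1)q\to0$ for the FDR selector.

**Theorem 2.4.** *Assume* (1.2), $(C_\sigma)$ *and*

$$
|\beta_j|\ge4\nu\sigma\sqrt{m_{jj}\log(p/q)}\qquad\text{for all }j\in I_0. \tag{2.9}
$$

*Then $\mathbb P(\widehat I\ne I_0)$ is at most $4\delta+2q$ for the Bonferroni selector, and at most $4\delta+(p_0+2)q$ for the FDR selector. In particular, under* (1.2), $(C_\sigma)$, (A1), (A2) *and* $(C_q)$, *both selectors satisfy*

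$$
\lim_{n\to\infty}\mathbb P(\widehat I=I_0)=1.
$$

**Proof.** Put $z=2\sqrt{\log(p/q)}$. Since $q\le1/2$ and $c_p\le p$,

$$
2e^{-z^2/2}=2q^2/p^2\le q/(pc_p).
$$

Both procedures therefore select every $j$ with $|t_j|\ge z$. If $j\in I_0$ is missed, then (2.9) implies $|\widehat\beta_j-\beta_j|\ge z\nu\sigma\sqrt{m_{jj}}$. By (2.8), $\mathbb P(\{I_0\not\subseteq\widehat I\}\cap A)\le q$. Lemma 2.3 completes the Bonferroni case.

For the FDR selector, $V\ge1$ implies $Q\ge V/(V+p_0)\ge1/(p_0+1)$. Lemma 2.3 then gives $\mathbb P(\{V\ge1\}\cap A)\le(p_0+1)q$. The last assertion follows because (A2) implies (2.9) for large $n$. □

When $q$ is a negative power of $p$, the threshold (2.9) has order $\sigma\sqrt{m_{jj}\log p}$. This order cannot be improved in general, even for orthogonal designs and normal errors; see Butucea et al. (2018).

We now show that the condition on the design is necessary for the conclusion of Theorem 2.2. For a set $O$ of rows and $\tau\ge1$, consider independent centered normal errors with variance $\tau^2$ on $O$ and variance one elsewhere. Call the design *$C$-testable at $(O,\tau)$* if, for every $a\ne0$, there is a test of

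$$
a^{\mathrm T}\beta=0\qquad\text{against}\qquad|a^{\mathrm T}\beta|\ge C\sqrt{a^{\mathrm T}Ma}
$$

whose two error probabilities are at most $1/4$, uniformly in $\beta$. The test may be randomized and may use $O$ and $\tau$.

**Theorem 2.5.** *For any sequence of designs of full column rank, the following statements are equivalent.*

(a) *The sequence is stable.*

(b) *There are constants $\alpha\in(0,1)$ and $C\ge1$, numbers $\delta_n\to0$, and possibly randomized estimators $\widehat\beta$ with the following property. Whenever* (1.2) *holds and $\max_i\mathbb P\{|\varepsilon_i|>1\}\le\alpha$, there is an event $A$, not depending on $a$ or $\beta$, with $\mathbb P(A)\ge1-\delta_n$ and*

$$
\mathbb E\big[1_A\exp\{a^{\mathrm T}(\widehat\beta-\beta)\}\ \big|\ |\varepsilon|\big]\le\exp(C^2a^{\mathrm T}Ma/2)\qquad\text{for all }a,\beta.
$$

(c) *There are constants $\theta\in(0,1)$ and $C\ge1$ such that, for each fixed $\tau\ge1$, the design is $C$-testable at $(D_\theta,\tau)$ with probability tending to one.*

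**Proof.** Theorem 2.2 shows that (a) implies (b).

Assume (b). Put $\theta=\alpha/2$, and choose $s\ge1$ with $\mathbb P\{|\mathrm N(0,1)|>s\}\le\alpha/2$. Draw $O=D_\theta$, and then draw the normal errors described above. The variables $\varepsilon_i/s$ satisfy the assumptions of (b). Apply the estimator to $Y/s$ and multiply the result by $s$.

Given $|\varepsilon|$, the set $O$ is independent of the signs of the errors. We may therefore generate $O$ last, from $|\varepsilon|$ and fresh randomness. The bound in (b) then holds conditionally on $O$, with $sC$ in place of $C$. With probability at least $1-8\delta_n$, we have $\mathbb P(A^c\mid O)\le1/8$. For such $O$, all $\beta$ and all $a\ne0$,

$$
\mathbb P\big\{|a^{\mathrm T}(\widehat\beta-\beta)|\ge3sC\sqrt{a^{\mathrm T}Ma}\ \big|\ O\big\}\le1/8+2e^{-9/2}<1/4.
$$

Thresholding $|a^{\mathrm T}\widehat\beta|$ gives (c) with constant $6sC$.

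Assume (c), and let the design be $C$-testable at $(O,2C)$. Take a unit vector $v=Xb\in\mathcal V$ and put $a=X^{\mathrm T}v$. Then $a^{\mathrm T}Ma=a^{\mathrm T}b=1$, so the laws of $Y$ under $\beta=0$ and $\beta=Cb$ are at total variation distance at least $1/2$. For normal laws with a common covariance, this distance is at most half the Mahalanobis distance between the means. Therefore

$$
1\le C^2\|v_{O^c}\|^2+\|v_O\|^2/4\le C^2\|v_{O^c}\|^2+1/4.
$$

This holds for every unit vector in $\mathcal V$. Hence $\delta(\theta,2C^2)\to0$, which is (a). □

**Remark 2.6.** The necessity in Theorem 2.5 concerns all contrasts, conditionally on the placement of the outliers. We do not claim that stability is necessary for selection in one fixed parametrization. We also do not know whether the perturbation in (2.2) can be omitted.

Symmetry is used to center the estimation error. For identically distributed errors with a skewed law, differences of disjoint pairs of observations satisfy (1.2). Our results then apply to the differenced design, with any intercept removed, provided it has full column rank. The quantities $M$ and $\delta$ must be computed from that design.

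## 3. A study of stable designs

The probability (1.3) depends only on the known matrix $X$. It can be estimated by deleting rows repeatedly and computing one extreme eigenvalue each time. The next result gives three sufficient conditions for stability.

**Proposition 3.1.** *A sequence of designs is stable in each of the following cases, where $c\in(0,1)$, $\kappa\ge1$ and $\zeta>0$ are fixed.*

(i) *$r\to0$ and $r\log p=O(1)$.*

(ii) *$\|v_{S^c}\|^2\ge\|v\|^2/\kappa$ for all $v\in\mathcal V$ and all $S$ with $|S|\le cn$.*

(iii) *$r\le1-c$ and $\max_{i\ne k}|h_{ik}|\le(\log n)^{-1-\zeta}$.*

**Proof.** Write $D=D_\theta$. The event in (1.3) is $\{\|H_{DD}\|>1-1/\kappa\}$.

(i) The matrices $M^{1/2}x_ix_i^{\mathrm T}M^{1/2}$ have norm at most $r$ and sum to the identity. Their sum over $D$ has norm $\|H_{DD}\|$. For $\theta<1/2$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

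$$
\delta(\theta,2)\le p(2e\theta)^{1/(2r)}.
$$

If $r\log p\le B$, the choice $2e\theta=e^{-2B-2}$ makes this at most $e^{-1/r}\to0$.

(ii) By Hoeffding's inequality, $\delta(c/2,\kappa)\le\mathbb P\{|D_{c/2}|>cn\}\le e^{-c^2n/2}$.

(iii) We use the random paving theorem of Bourgain and Tzafriri (1991), in the form of Tropp (2008, Theorem 5). Given $\zeta'>0$ and $\epsilon\in(0,1)$, there is $\theta>0$ such that, for large $n$, every $n\times n$ matrix $G$ of norm one with entries bounded by $(\log n)^{-1-\zeta'}$ satisfies $\mathbb E\|G_{DD}\|^k\le\epsilon^k$, where $k=2\lceil\log n\rceil$.

Let $H'$ be the off-diagonal part of $H$, so that $\|H'\|\le1$. If $\|H'\|>c/2$, apply the theorem to $H'/\|H'\|$ with $\zeta'=\zeta/2$ and $\epsilon=c/4$. For large $n$ this gives $\mathbb P\{\|H'_{DD}\|>c/2\}\le2^{-k}$. The same bound is trivial if $\|H'\|\le c/2$. Since $\|H_{DD}\|\le r+\|H'_{DD}\|$, we obtain $\delta(\theta,2/c)\le2^{-k}\to0$. □

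Case (i) contains all designs with $p^2r\to0$. Case (ii) covers designs that are well spread at the scale $n$, for which Theorem 2.2 controls each coefficient as well as the prediction error.

Case (iii) includes designs that satisfy neither condition. Consider a two-level factorial experiment with $n=2^d$ runs $x\in\{0,1\}^d$, where $d$ is even. Take as columns the effects $(-1)^{\omega\cdot x}$ for which $f(\omega)=\omega_1\omega_2+\omega_3\omega_4+\dots+\omega_{d-1}\omega_d$ is even. Summing over one pair of coordinates at a time gives $\sum_\omega(-1)^{f(\omega)+\omega\cdot x}=\pm\sqrt n$. Consequently

$$
p=\frac{n+\sqrt n}{2},\qquad h_{ii}=\frac12+\frac1{2\sqrt n},\qquad|h_{ik}|=\frac1{2\sqrt n}\quad(i\ne k),
$$

and the sequence is stable. The sum of the columns with $\omega_2=\omega_4=\dots=\omega_d=0$ has only $\sqrt n$ non-zero entries. Thus $\sqrt n$ suitably placed gross errors can destroy a contrast. Nevertheless, for any fixed symmetric error law, a large enough constant $\sigma$ and $q=n^{-2}$, Theorem 2.4 selects consistently among these $p\approx n/2$ effects. The required signal is a constant multiple of $\sqrt{(\log n)/n}$.

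## Appendix A.

A family $\mathcal H$ of subsets of a finite set $\Omega$ is *$\eta$-small* if there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}\eta^{|G|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal G$. We use the following result.

**Theorem** (Pham, 2024, Theorem 1.4). *There is a universal constant $C_0\ge1$ with the following property. Let $0<\eta<1$, and suppose that $\mathcal H$ is not $\eta$-small. For each $E\in\mathcal H$, let $w_E:\Omega\to[0,1]$ be supported on $E$, with $\sum_iw_E(i)\ge1$. Let $s$ be a positive integer with $C_0s\eta\le1$, and let $W$ contain each point of $\Omega$ independently with probability $C_0s\eta$. Then, with probability at least $1-2^{-s-1}$,*

$$
\max_{E\in\mathcal H}\sum_{i\in W\cap E}w_E(i)\ge1-2^{-s}.
$$

**Lemma A.1.** *Suppose that $\delta=\delta(\theta,\kappa)\le1/2$, and let $\eta$ be as in* (2.1). *There is a family $\mathcal C$ of non-empty sets of rows with $\sum_{S\in\mathcal C}\eta^{|S|}\le2\delta$ such that every set $E$ containing no member of $\mathcal C$ satisfies*

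$$
\|v_{E^c}\|^2\ge\|v\|^2/(2\kappa)\qquad\text{for all }v\in\mathcal V. \tag{A.1}
$$

**Proof.** Let $\mathcal H$ be the family of sets $E$ that violate (A.1). For each of them, choose a unit vector $v\in\mathcal V$ with $\|v_{E^c}\|^2<1/(2\kappa)$, and put $w_E(i)=v_i^2/\|v_E\|^2$ for $i\in E$. Let $s=\lceil\log_2(2\kappa)\rceil$, so that $C_0s\eta=\theta$. If a set $W$ carries $w_E$-weight at least $1-2^{-s}$, then

$$
\|v_{W^c}\|^2\le\|v_{E^c}\|^2+2^{-s}<1/\kappa.
$$

For $W=D_\theta$, the probability that this happens for some $E$ is therefore at most $\delta$.

Note that $\delta\ge\theta^n>0$. Take $N=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ disjoint copies of $\{1,\dots,n\}$, each with its own copy of $\mathcal H$ and of the weights. A random set of density $\theta$ carries weight at least $1-2^{-s}$ for some member of some copy with probability at most $N\delta\le1/2$. By Pham's theorem, the union of the $N$ families must be $\eta$-small.

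Let $\mathcal G$ be a family witnessing this. It does not contain the empty set, whose cost is one. Discard the members that meet more than one copy, since they are not needed. The remaining members split among the copies, and in some copy their total cost is at most $1/(2N)\le2\delta$. The members in that copy form $\mathcal C$. □

For the rest of the Appendix, $\sigma=1$, $\mathcal B$ is given by (2.4), and $D$ is a fixed light set. Put

$$
\mathcal D=\{e\in\mathbb R^n:|e_i|\le1\text{ for all }i\notin D\}.
$$

Let $\psi=\rho_L'$, applied to vectors coordinatewise.

**Lemma A.2.** *For $e\in\mathcal D$ and $z\in\mathbb R^n$, the function $F_{e,z}$ has a unique minimizer $\tilde v(e,z)$ over $\mathcal B$. It is the only $v\in\mathcal B$ satisfying*

$$
\langle\psi(e-v)+z,\ v'-v\rangle\le0\qquad\text{for all }v'\in\mathcal B. \tag{A.2}
$$

*Moreover, $\tilde v(-e,-z)=-\tilde v(e,z)$, and for $e,e'\in\mathcal D$,*

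$$
\|\tilde v(e,z)-\tilde v(e',z')\|\le2\kappa\big(\|z-z'\|+\min\{\|e-e'\|,2L\sqrt n\}\big). \tag{A.3}
$$

**Proof.** For $v\in\mathcal B$, let $E(v)=D\cup\{i:|v_i|\ge L/2\}$. For each $S\in\mathcal C$, lightness and (2.4) give

$$
|E(v)\cap S|\le|S|/2+|S|/4<|S|.
$$

Hence $E(v)$ satisfies (A.1). For $i\notin E(v)$ we have $|e_i-v_i|<L$.

Let $v,v'\in\mathcal B$ and $v^t=v+t(v'-v)$. By convexity, $v^t\in\mathcal B$ for $0\le t\le1$. Applying (A.1) to the set $E(v^t)$ and the vector $v'-v$ gives

$$
\langle\psi(e-v)-\psi(e-v'),\ v'-v\rangle=\int_0^1\sum_i1\{|e_i-v_i^t|<L\}(v_i'-v_i)^2\,\mathrm dt\ge\frac{\|v'-v\|^2}{2\kappa}. \tag{A.4}
$$

Thus $F_{e,z}$ is strongly convex on the closed convex set $\mathcal B$. Existence, uniqueness and (A.2) follow. The minimizer is odd because $\rho_L$ is even and $\mathcal B=-\mathcal B$.

Now take $v=\tilde v(e,z)$ and $v'=\tilde v(e',z')$. Adding their inequalities (A.2) shows that the left side of (A.4) is at most

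$$
\langle z'-z+\psi(e'-v')-\psi(e-v'),\ v'-v\rangle.
$$

Since $\psi$ is 1-Lipschitz and bounded by $L$, the Cauchy–Schwarz inequality gives (A.3). □

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Lemma A.3.** *Let $L\ge4$ and $y\in\mathbb R$. Let $W$ be a random variable with $|W-y|\le2L$, and define $x$ by $\Phi(x)=\mathbb E\Phi(W)$. Then*

$$
\phi(x)\le B\,\mathbb E\phi(W),
$$

*where $B$ depends only on $L$. If in addition $\mathbb P\{|W-y|>1\}\le e^{-10L^2}$, one may take $B=44$.*

**Proof.** By symmetry, assume $y\ge0$. We use standard properties of the normal hazard rate $\lambda=\phi/\bar\Phi$. It is increasing, $\lambda(t)\ge t$ for all $t$, $\lambda(t)\le t+1$ for $t\ge0$, and $\lambda(-1)\ge1/4$.

Since $x\le y+2L$, we have $\phi(x)\le(y+2L+1)\bar\Phi(x)$. Also, $\mathbb E\phi(W)\ge\lambda(y-2L)\bar\Phi(x)$. The first claim follows with

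$$
B=\sup_{y\ge0}\frac{y+2L+1}{\lambda(y-2L)}<\infty.
$$

For the second claim, let $\Gamma=\{W\ge y/2-1\}$. This event contains $\{|W-y|\le1\}$, which has probability at least $1/2$. Hence

$$
\bar\Phi(x)\ge\mathbb E[\bar\Phi(W)1_\Gamma]\ge\bar\Phi(y+1)/2\ge\bar\Phi(y+2). \tag{A.5}
$$

The last step uses $\lambda\ge1$ on $[1,\infty)$. It follows that $x\le y+2$, and so $\phi(x)\le(y+3)\bar\Phi(x)$.

If $y\ge4L$, then $\Gamma$ is certain. If $y<4L$, the bound $\bar\Phi(t)\ge\phi(t)/(t+1)$ and $L\ge4$ give

$$
\mathbb P(\Gamma^c)\le e^{-10L^2}\le\bar\Phi(4L+1)/2\le\mathbb E[\bar\Phi(W)1_\Gamma],
$$

where the last step follows from (A.5). In both cases, $\mathbb E[\bar\Phi(W)1_\Gamma]\ge\bar\Phi(x)/2$. Therefore

$$
\mathbb E\phi(W)\ge\tfrac12\lambda(y/2-1)\bar\Phi(x)\ge\tfrac12\max\{1/4,\ y/2-1\}\bar\Phi(x)\ge\frac{y+3}{44}\bar\Phi(x)\ge\frac{\phi(x)}{44}.\qquad\square
$$

**Lemma A.4.** *Let $\varepsilon$ take values in $\mathcal D$ and have independent symmetric coordinates. Let $Z\sim \mathrm N(0,I_n)$ be independent of $\varepsilon$. Then, for all $u\in\mathbb R^n$,*

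$$
\mathbb E\exp\langle u,\tilde v(\varepsilon,Z)\rangle\le\exp\{(18B\kappa^3)^2\|u\|^2/2\},
$$

*where $B$ depends only on $L$. If in addition $\mathbb P\{|\varepsilon_i|>1\}\le e^{-10L^2}$ for all $i$, one may take $B=44$, and then $18B\kappa^3\le\nu$.*

**Proof.** For a positive random variable $U$, write $\operatorname{Ent}(U)=\mathbb E[U\log U]-\mathbb EU\log\mathbb EU$. We use two standard facts (Boucheron et al., 2013, Chapters 4 and 5). Entropy is sub-additive over independent coordinates. For a standard normal variable $N$ and a Lipschitz function $h$, the Gaussian logarithmic Sobolev inequality states that

$$
\operatorname{Ent}(e^{h(N)})\le\tfrac12\mathbb E[h'(N)^2e^{h(N)}]. \tag{A.6}
$$

Put $f=\langle u,\tilde v(\varepsilon,Z)\rangle$, and let $\partial_if$ denote its derivative in $Z_i$. By (A.3) and $\tilde v(0,0)=0$, the variable $f$ has all exponential moments, and

$$
\sum_i(\partial_if)^2\le4\kappa^2\|u\|^2\qquad\text{almost surely}. \tag{A.7}
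$$

By symmetry and oddness, $\mathbb Ef=0$.

Fix $i$, and condition on all pairs $(\varepsilon_k,Z_k)$ with $k\ne i$. Denote the conditional expectation and entropy by $\mathbb E_i$ and $\operatorname{Ent}_i$. Let $v(x,z)$ be the minimizer when $(\varepsilon_i,Z_i)=(x,z)$.

We first show that $v(x,z)$ depends on $(x,z)$ through a single real variable. Put

$$
d_x(w)=\psi(x-w)-\psi(-w).
$$

This function is bounded by $\min\{|x|,2L\}$. It is also 1-Lipschitz, being the difference of two non-increasing 1-Lipschitz functions. Define

$$
g_x(z)=z+d_x(v_i(x,z)),\qquad k_x(y)=y-d_x(v_i(0,y)).
$$

In (A.2), the pair $(x,z)$ enters only through $\psi(x-v_i)+z$. By the uniqueness in Lemma A.2,

$$
v(x,z)=v(0,g_x(z)),\qquad v(0,y)=v(x,k_x(y)). \tag{A.8}
$$

These identities show that $g_x$ and $k_x$ are inverse to each other. By (A.3), both are Lipschitz with constant $1+2\kappa\le3\kappa$. They are continuous bijections at bounded distance from the identity, so they are increasing. In particular, $k_x'\ge1/(3\kappa)$ almost everywhere.

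Set $T=g_{\varepsilon_i}(Z_i)$ and $h(y)=\langle u,v(0,y)\rangle$, so that $f=h(T)$. The conditional distribution function of $T$ is

$$
G(y)=\mathbb E_i\Phi(k_{\varepsilon_i}(y)).
$$

It is Lipschitz and takes values in $(0,1)$. Since $|k_{\varepsilon_i}(y)-y|\le\min\{|\varepsilon_i|,2L\}$, Lemma A.3 applies with $W=k_{\varepsilon_i}(y)$. For almost every $y$,

$$
G'(y)\ge\frac{\mathbb E_i\phi(k_{\varepsilon_i}(y))}{3\kappa}\ge\frac{\phi(\Phi^{-1}(G(y)))}{3\kappa B}.
$$

Hence the locally Lipschitz function $\Phi^{-1}\circ G$ has derivative at least $1/(3\kappa B)$. Its inverse is $3\kappa B$-Lipschitz and maps the standard normal law to the law of $T$. By (A.6),

$$
\operatorname{Ent}_i(e^f)\le\tfrac12(3\kappa B)^2\,\mathbb E_i[h'(T)^2e^f].
$$

The second identity in (A.8) and the Lipschitz bound on $k_x$ give $|h'(T)|\le3\kappa|\partial_if|$ almost surely. Summing over $i$ and using sub-additivity and (A.7), we obtain

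$$
\operatorname{Ent}(e^f)\le\tfrac12(9\kappa^2B)^2\,\mathbb E\Big[\sum_i(\partial_if)^2e^f\Big]\le\tfrac12(18B\kappa^3)^2\|u\|^2\,\mathbb Ee^f.
$$

We finish with Herbst's argument. Replacing $u$ by $tu$ shows that the derivative of $t^{-1}\log\mathbb Ee^{tf}$ is at most $(18B\kappa^3)^2\|u\|^2/2$ for $t>0$. This function tends to $\mathbb Ef=0$ as $t\downarrow0$. Integration over $(0,1]$ proves the lemma. □
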